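# On a Short Convergence Proof for Pattern Search Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torczon proved that the iterates of a generalized pattern search method satisfy $\liminf\|\nabla f(x_k)\|=0$ whenever the initial level set of $f$ is compact and $f$ is continuously differentiable on that set. We prove this theorem, under the same hypotheses, from two facts: finitely many rational numbers have a common denominator, and a derivative vanishes at an interior minimum. The second fact replaces the descent estimates and generalized derivatives of earlier proofs. We also give a direct proof of her stronger conclusion $\lim\|\nabla f(x_k)\|=0$ under her three additional hypotheses: bounded generating matrices, steps at least as good as the best poll point, and step length parameters that tend to zero.

**Key words.** unconstrained optimization, direct search methods, pattern search, global convergence, simple decrease, bracketing

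**AMS subject classifications.** 65K05, 90C30, 90C56

## 1. Introduction

We consider pattern search methods for the problem

$$\min_{x\in\mathbf R^n} f(x),$$

where $f:\mathbf R^n\to\mathbf R$. These methods compare values of $f$ at a few points around the current iterate. They accept any decrease, however small, and shorten the step when they find none. Torczon [14, Theorem 3.5] showed that if the initial level set is compact and $f$ is continuously differentiable on it, then the gradients tend to zero along a subsequence of the iterates. Our aim is to simplify the proof of that theorem.

Earlier results assumed nonincreasing step lengths or treated individual methods; see [12] for the history. Torczon's general proof rests on eight auxiliary results. The simplest proofs known to us are those of Audet and Dennis [3] and of Kolda, Lewis, and Torczon [11], with textbook accounts in [4, 6]. They use Torczon's lattice to show that the step length becomes arbitrarily small. They then examine the unsuccessful iterations, using Clarke's generalized derivative in [3] and the mean value theorem with an angle bound in [11].

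We keep this two-part plan and remove machinery from both parts. The main change is to read an unsuccessful iteration as a *bracket*. If neither $x+s$ nor $x-s$ is better than $x$, then $f$ has a minimizer along the line strictly between them. The derivative in the direction $s$ is exactly zero there, and the minimizer automatically lies in the level set. There is therefore no descent direction to select, no remainder to estimate, and no need to keep trial points inside the level set.

In §2 we define the methods. In §3 we prove the theorem, and then Torczon's stronger result [14, Theorem 3.7] under its additional hypotheses. In §4 we compare the proofs with earlier ones, and §5 concludes. The proof of one lemma, needed only for the stronger result, is in §6. Only elementary calculus and compactness are used.

**Notation.** Norms are Euclidean, and $L=\{x: f(x)\le f(x_0)\}$. We say that $f$ is *continuously differentiable on $L$* if $f$ is differentiable at each point of $L$ and the restriction of $\nabla f$ to $L$ is continuous. Nothing is assumed about $f$ at other points.

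## 2. The Generalized Pattern Search Method

The following class of methods is that of [14, §2]. It includes coordinate search, the method of Hooke and Jeeves, and multidirectional search [14, §5].

### 2.1. The Pattern

Fix a nonsingular matrix $B\in\mathbf R^{n\times n}$ and a finite set $\mathbf M$ of nonsingular integer $n\times n$ matrices. Iteration $k$ has an iterate $x_k$, a step length parameter $\Delta_k>0$, and an integer *generating matrix*

$$C_k=[\,M_k\;\;{-M_k}\;\;N_k\,],\qquad M_k\in\mathbf M .$$

The block $N_k$ contains a zero column and is otherwise arbitrary. The *poll points* are the $2n$ points $x_k\pm\Delta_kBd$, where $d$ is a column of $M_k$.

### 2.2. The Exploratory Moves

The step $s_k$ may be chosen by any procedure that meets two conditions.

- **(H1)** $s_k=\Delta_kBc_k$ for some column $c_k$ of $C_k$.
- **(H2)** If $f$ is less than $f(x_k)$ at some poll point, then $f(x_k+s_k)<f(x_k)$.

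### 2.3. The Updates

Fix a rational number $\tau>1$, a negative integer power $\theta$ of $\tau$, and a finite set $\Lambda$ of nonnegative integer powers of $\tau$.

**Algorithm 1.** Start from $x_0\in\mathbf R^n$ and $\Delta_0>0$. For $k=0,1,\dots$, choose $C_k$ and $s_k$ as above.

- a) If $f(x_k+s_k)<f(x_k)$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\lambda_k\Delta_k$ with $\lambda_k\in\Lambda$.
- b) Otherwise it is *unsuccessful*. Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$.

All iterates lie in $L$, and $\Delta_k$ decreases only at unsuccessful iterations.

### 2.4. The Normalization

Substitute $x=x_0+\Delta_0Bz$ and divide every $\Delta_k$ by $\Delta_0$. This gives a run of Algorithm 1 on the function $z\mapsto f(x_0+\Delta_0Bz)$, with the same generating matrices. Gradients are multiplied by the nonsingular matrix $\Delta_0B^T$, so the hypotheses and conclusions of the theorems below are unaffected. We therefore assume from now on that

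$$x_0=0,\qquad \Delta_0=1,\qquad B=I .$$

Every $\Delta_k$ is then an integer power of $\tau$.

## 3. The Convergence Theory

The first lemma produces unsuccessful iterations with short steps. The second says what such an iteration reveals about $\nabla f$. The theorem follows by taking a limit.

### 3.1. The Unsuccessful Iterations

**Lemma 3.1.** *If $L$ is bounded, then there are unsuccessful iterations with arbitrarily small $\Delta_k$.*

*Proof.* Suppose that $\Delta_k\ge\delta$ at every unsuccessful iteration, where $0<\delta\le1$. Then $\Delta_k\ge\theta\delta$ for all $k$. A successful step is $\Delta_k$ times a nonzero integer vector, so at a successful iteration

$$\theta\delta\le\Delta_k\le\|x_{k+1}-x_k\|\le\operatorname{diam}L .$$

The finitely many powers of $\tau$ in this range have a common denominator $q$. Hence all iterates lie in the finite set $L\cap q^{-1}\mathbf Z^n$. Each success lowers $f$ and so reaches a new point of this set. Thus all iterations from some index on are unsuccessful, and $\Delta_k\to0$, a contradiction. $\square$

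### 3.2. The Bracket

**Lemma 3.2.** *Let $L$ be compact and let $f$ be differentiable at each point of $L$. If $x\in L$, $s\ne0$, and $f(x\pm s)\ge f(x)$, then some $y\in L$ satisfies*

$$\|y-x\|\le\|s\|\quad\text{and}\quad s^T\nabla f(y)=0 .$$

*Proof.* Let $y$ minimize $f$ on the compact set $L\cap[x-s,x+s]$, taking $y=x$ if $x$ is a minimizer. Since $f$ is larger outside $L$ than inside, $y$ minimizes $f$ on the whole segment. It is not an endpoint, because either $y=x$ or $f(y)<f(x)\le f(x\pm s)$. So the derivative of $f$ along the segment vanishes at $y$. $\square$

### 3.3. Convergence to Stationarity

#### 3.3.1. The General Result

**Theorem 3.3** (Torczon [14, Theorem 3.5]). *Let $L$ be compact and let $f$ be continuously differentiable on $L$. Then the iterates of Algorithm 1 satisfy*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0 .$$

*Proof.* By Lemma 3.1 there is a subsequence of unsuccessful iterations along which $\Delta_k\to0$. As $L$ is compact and $\mathbf M$ is finite, we may assume that $x_k\to x_*\in L$ and $M_k=M$ along it.

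Let $d$ be a column of $M$. By (H2), $f(x_k\pm\Delta_kd)\ge f(x_k)$ at these iterations. Lemma 3.2 gives points $y_k\in L$ with $y_k\to x_*$ and $d^T\nabla f(y_k)=0$. Hence $d^T\nabla f(x_*)=0$. The columns of $M$ form a basis, so $\nabla f(x_*)=0$, and $\nabla f(x_k)\to0$ along the subsequence. $\square$

#### 3.3.2. The Stronger Result

Under the hypotheses of Theorem 3.3, some limit points may fail to be stationary [2]. Torczon excludes this with three further hypotheses, one of which strengthens (H2).

- **(H2′)** If $f$ is less than $f(x_k)$ at some poll point, then $f(x_k+s_k)$ is at most the value of $f$ at every poll point.

We need a version of Lemma 3.2 that allows the endpoints to be slightly better than the center. It is proved in §6.

**Lemma 3.4.** *Let $L$ be compact and let $f$ be differentiable at each point of $L$. If $x\in L$, $s\neq0$, $h\ge0$, and $f(x\pm s)\ge f(x)-h$, then some $y\in L$ satisfies*

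$$\|y-x\|\le\|s\|\quad\text{and}\quad |s^T\nabla f(y)|\le h .$$

**Theorem 3.5** (Torczon [14, Theorem 3.7]). *Let $L$ be compact and let $f$ be continuously differentiable on $L$. Suppose also that* (H2′) *holds, that the columns of all the $C_k$ have norm at most a constant $\mathcal C$, and that $\Delta_k\to0$. Then the iterates of Algorithm 1 satisfy*

$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0 .$$

*Proof.* The values $f(x_m)$ are nonincreasing and have a finite limit $f_*$. Choose positive numbers $\varepsilon_m\to0$ with $f(x_m)-f_*\le\varepsilon_m^2$. For each $m$, let $k=k(m)$ be the first index $k\ge m$ such that

$$f(x_k)-f(x_{k+1})\le\varepsilon_m\|x_{k+1}-x_k\| . \tag{1}$$

This index exists because $\Delta_k\to0$ forces infinitely many unsuccessful iterations, and at these both sides of (1) vanish. The reverse inequality holds at the indices $m,\dots,k-1$. Summing over them gives

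$$\varepsilon_m\|x_k-x_m\|\le f(x_m)-f(x_k)\le\varepsilon_m^2,$$

so $\|x_k-x_m\|\le\varepsilon_m$.

By (H2′) and the inequality $f(x_{k+1})\le f(x_k)$, no poll point of iteration $k$ is better than $x_{k+1}$. Thus (1) gives, for every column $d$ of $M_k$,

$$f(x_k\pm\Delta_kd)\ge f(x_{k+1})\ge f(x_k)-\mathcal C\varepsilon_m\Delta_k . \tag{2}$$

Now let $x_*$ be any limit point of the iterates. Let $m\to\infty$ along a subsequence on which $x_m\to x_*$ and $M_{k(m)}=M$ is constant. For each column $d$ of $M$, Lemma 3.4 and (2) give $y_m\in L$ with

$$\|y_m-x_m\|\le\varepsilon_m+\Delta_{k(m)}\|d\|\to0,\qquad |d^T\nabla f(y_m)|\le\mathcal C\varepsilon_m\to0 .$$

Hence $M^T\nabla f(x_*)=0$, so every limit point is stationary. Since $L$ is compact and $\nabla f$ is continuous on it, $\nabla f(x_k)\to0$. $\square$

## 4. Parallels with Earlier Proofs

The idea behind Lemma 3.1, that the iterates are confined to a lattice, is Torczon's. The proofs in [14, 3, 11] first bound the entire sequence $\{\Delta_k\}$ from above. They then derive a formula for $x_k$ in terms of the numerator and denominator of $\tau$ and the extreme exponents of $\Delta_k$. Neither step is needed here. Only successful iterations move the iterate, and at those the bound $\Delta_k\le\operatorname{diam}L$ is immediate. A common denominator then does the work of the formula. The rationality assumption itself is not an artifact, as examples of Audet [2] show.

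The subsequence in Theorem 3.3 is a *refining subsequence* in the sense of Audet and Dennis [3], whose proof is the closest to ours. Unsuccessful iterations play the same central role for Coope and Price [7] and for Dolan, Lewis, and Torczon [8]. The proofs differ in how they pass from an unsuccessful iteration to the gradient.

| Proof | Tools for this step |
|---|---|
| Torczon [14] | uniform angle bound, mean value estimate, distance to the contour $f=f(x_0)$ |
| Kolda, Lewis, and Torczon [11] | cosine measure, mean value estimate |
| Audet and Dennis [3] | Clarke derivative, strict differentiability, positive spanning |
| Lemma 3.2 | vanishing of the derivative at an interior minimum |

If $f$ is smooth everywhere, one can also apply the mean value theorem to each of the $2n$ poll steps and pass to the limit. That argument is short too, and our gain over it is smaller. It does, however, require derivatives along entire poll segments, which may leave $L$. Under Torczon's hypothesis a further argument must deal with this. Lemma 3.2 evaluates $\nabla f$ only on $L$, and it gives one equation per line instead of two inequalities.

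Three-point brackets are classical in one-dimensional minimization [5]. We have not seen them used to prove Torczon's theorem. They also yield second-order information. The points $y_k$ are local minimizers along lines, so if $f$ is twice continuously differentiable near $x_*$, the same limit gives $d^T\nabla^2f(x_*)d\ge0$ for each column $d$ of $M$. Conditions of this type are due to Abramson [1].

For the stronger result, the proof in [14] follows Thomas [13]. It invokes the general result, establishes a sufficient decrease estimate, and derives a contradiction from two interlaced subsequences. Our proof keeps Thomas's telescoping sum and needs none of those three steps. The stopping rule (1), and the penalty term in §6, are modeled on Ekeland's variational principle [10]. A related argument pairs each iterate with a nearby unsuccessful one [9, Lemma 2.5 and Theorem 2.2], but that theorem assumes sufficient decrease and an expansion of the step after every success.

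One limitation should be noted. Bracketing uses the opposite pairs $\pm d$ that are part of Torczon's definition. The analyses in [3, 11] also cover later variants that poll on arbitrary positive spanning sets, and Lemma 3.2 does not apply to those.

## 5. Conclusions

The theorems are Torczon's, and so is the strategy of combining a lattice with a local argument. What is simpler here is the means of carrying it out. For a function that is continuously differentiable on a compact initial level set, a common denominator forces unsuccessful iterations at arbitrarily small scales. Each of them brackets a zero of the directional derivative along each of $n$ independent directions, and in the limit these zeros meet at a stationary point.

## 6. Appendix

*Proof of Lemma 3.4.* For $t\in[-1,1]$ put

$$\varphi(t)=f(x+ts)+h|t| .$$

The set $T=\{t\in[-1,1]:x+ts\in L\}$ is compact and contains $0$, and $\varphi$ is continuous on it. Let $t_*$ minimize $\varphi$ on $T$, taking $t_*=0$ if $0$ is a minimizer. Outside $T$ we have $\varphi>f(x_0)\ge\varphi(0)$, so $t_*$ minimizes $\varphi$ on all of $[-1,1]$. Since $\varphi(\pm1)\ge\varphi(0)$, our choice ensures $|t_*|<1$.

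Set $y=x+t_*s\in L$. For all sufficiently small $|u|$,

$$f(y+us)-f(y)\ge h|t_*|-h|t_*+u|\ge-h|u| .$$

Dividing by $|u|$ and letting $u\to0$ from each side gives $\pm s^T\nabla f(y)\ge-h$. $\square$
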